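\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newcommand{\relu}{\operatorname{relu}}

\title{Half a Taylor Step:\\ the GLU scaling slope follows from the MLP slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gating changes how quickly a network's error falls with its parameter count $P$.
\citet{queiruga} derived the laws $L(P)\propto P^{-2}$ for ReLU MLPs and $L(P)\propto P^{-3}$ for GLUs on smooth 1D targets, using a separate construction and error analysis for each.
We show that the GLU needs no error analysis of its own.
Applying the MLP construction to $t\mapsto f(t)+\frac12(x-t)f'(t)$ produces a GLU, and the second derivative of this function, $\frac12(x-t)f'''(t)$, supplies the extra power of $P$.
The resulting bounds hold at every width with no remainder terms, matching the original MLP constant and slightly improving the GLU constant.
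One finite difference shows that no choice of weights beats either slope.
The same argument proves the slope $-4$ that was conjectured for the Gated Quadratic Unit.
\end{abstract}

\section{Introduction}

Gated linear units \citep{dauphin,shazeer} have replaced the plain MLP block in many language models.
\citet{queiruga} offered an explanation from numerical analysis: a GLU is piecewise quadratic where an MLP is piecewise linear, so it should converge one order faster.
With a scalar input and $n$ neurons, the two models are
\begin{align}
\mathrm{MLP}(x)&=d+\sum_{i=0}^{n-1}D_i\,\relu(G_ix+g_i),\\
\mathrm{GLU}(x)&=d+\sum_{i=0}^{n-1}D_i(U_ix+u_i)\,\relu(G_ix+g_i).
\end{align}
Written this way, a GLU is an MLP whose output weights are affine in the input.
It can therefore use the linear interpolant of a \emph{different} function $\varphi_x$ at each input $x$, as long as $\varphi_x$ depends affinely on $x$.
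Linear interpolation is accurate where curvature is small, so we want a $\varphi_x$ that equals the target $f$ at $x$ and has zero curvature there.
Half of a first-order Taylor step does both:
\begin{equation}\label{eq:half}
\varphi_x(t)=f(t)+\tfrac12(x-t)f'(t).
\end{equation}
With this choice, the $1/n^3$ error of the GLU becomes a special case of the estimate behind the $1/n^2$ error of the MLP.
Our proofs use only elementary calculus and do not rely on any of the results cited below.

\section{Background}

\citet{queiruga} places gates a distance $h=1/n$ apart, solves for the weights by a recurrence over cells, and Taylor expands the error on a representative cell.
For the GLU, a second recurrence chooses the extra weights to cancel terms of that expansion.
With $C_r$ a bound on $|f^{(r)}|$, the resulting root mean squared errors are
\begin{equation}\label{eq:source}
\frac{C_2h^2}{\sqrt{120}}+\mathcal O(h^3)\quad\text{(MLP)},
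\qquad
\frac{C_3h^3}{\sqrt{945/2}}+\mathcal O(h^4)\quad\text{(GLU)}.
\end{equation}
These are upper estimates, and the expansions involve four derivatives of $f$.

The shortest other route we know is through textbook spline theory \citep{deboorbook}.
Its MLP half is linear interpolation, which we reproduce below.
Its GLU half takes four more steps: construct a three-point quadratic interpolant on each cell, prove the third-order remainder formula, expand the result in truncated powers with double knots, and integrate a second error kernel.
That route gives a smaller GLU constant than either \eqref{eq:source} or ours.
We replace its four steps by differentiating \eqref{eq:half} twice in $t$ and noting that it is affine in $x$.

The claim that MLPs reach \emph{only} $P^{-2}$ also needs a lower bound.
\citet{yarotsky} proved one in the uniform norm, and \citet{safran} proved one in $L^2$ using Legendre polynomials, first for quadratic and then for strongly convex targets.
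\citet{barrow} found the exact $L^2$ asymptotics for splines with free knots.
We only need the slope, for which a finite difference suffices.
This is a standard tool \citep{devore}; see \citet{goebbels} for sharpness results for networks stated in terms of it.

The function \eqref{eq:half} is also known.
It is the simplest of the modified Taylor polynomials that \citet{han} used to raise the order of an approximation operator, an idea developed further by \citet{deboor}, \citet{guessab}, and \citet{kraaijpoel}.
In a related reading of the architecture, \citet{hsu} describes a gated MLP as a mixture of linear experts.
Our contribution is the observation that Han's order raising turns the interpolating MLP into a GLU with the same gates, and the short proof that follows from it.

\section{Theoretical Derivation of Both Slopes}\label{sec:main}

For a target $f$ on $[0,1]$ and a network $y$, the RMSE in the infinite data limit is
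\[
L=\Big(\int_0^1\big(f(x)-y(x)\big)^2\,\mathrm dx\Big)^{1/2}.
\]
Let $L_{MLP}(n)$ and $L_{GLU}(n)$ be its infima over all networks with $n$ neurons.
The parameter counts are $P=3n+1$ and $P=5n+1$, so slopes in $n$ and in $P$ agree.
Put $C_r=\max_{[0,1]}|f^{(r)}|$.

\begin{theorem}
For every $n\ge1$,
\begin{align}
\frac{c_2}{n^2}&\le L_{MLP}(n)\le\frac{C_2}{\sqrt{120}\;n^2}&&\text{if } f\in C^2[0,1],\label{eq:mlp}\\
\frac{c_3}{n^3}&\le L_{GLU}(n)\le\frac{C_3}{\sqrt{480}\;n^3}&&\text{if } f\in C^3[0,1].\label{eq:glu}
\end{align}
Here $c_r$ depends only on $f$ and is positive whenever $C_r>0$.
The upper bounds are met by explicit networks with the fixed gates $\relu(x-i/n)$.
\end{theorem}

Since $480>945/2$, the theorem contains both estimates in \eqref{eq:source}.
It gives $L_{MLP}=\Theta(P^{-2})$ and $L_{GLU}=\Theta(P^{-3})$ for every $C^3$ target other than a polynomial of degree at most two.
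The next four paragraphs are the proof.

\paragraph{Linear Interpolation using ReLU gates}
Let $h=1/n$ and $x_i=ih$.
For $\varphi\in C^2[0,1]$, let $s_i=(\varphi(x_{i+1})-\varphi(x_i))/h$ for $0\le i<n$, let $s_{-1}=0$, and set
\begin{equation}\label{eq:I}
I[\varphi](x)=\varphi(0)+\sum_{i=0}^{n-1}w_i[\varphi]\,\relu(x-x_i),
\qquad w_i[\varphi]=s_i-s_{i-1}.
\end{equation}
On the cell $[x_k,x_{k+1}]$ the slope telescopes to $s_k$, so $I[\varphi]$ agrees with $\varphi$ at every knot.
For $x$ in a cell $[a,b]$, there is a $\xi$ in the same cell with
\begin{equation}\label{eq:err}
I[\varphi](x)-\varphi(x)=B(x)\,\varphi''(\xi),\qquad B(x)=\tfrac12(x-a)(b-x).
\end{equation}
This is clear at the endpoints.
Otherwise, choose the constant $K$ so that $I[\varphi]-\varphi-KB$ vanishes at $x$.
It also vanishes at $a$ and $b$, so by Rolle's theorem its second derivative $K-\varphi''$ has a zero $\xi$, which proves \eqref{eq:err}.
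Over all $n$ cells,
\begin{equation}\label{eq:B}
\int_0^1B(x)^2\,\mathrm dx=\frac n4\int_0^hx^2(h-x)^2\,\mathrm dx=\frac{h^4}{120}.
\end{equation}

\paragraph{MLP Construction}
The function $y=I[f]$ is an MLP with $n$ neurons.
By \eqref{eq:err}, $|f-y|\le C_2B$, and \eqref{eq:B} gives $L\le C_2h^2/\sqrt{120}$.

\paragraph{GLU Construction}
Take $y(x)=I[\varphi_x](x)$ with $\varphi_x$ from \eqref{eq:half}, that is,
\begin{equation}\label{eq:y}
y(x)=f(0)+\tfrac12f'(0)\,x+\sum_{i=0}^{n-1}w_i[\varphi_x]\,\relu(x-x_i).
\end{equation}
Each $w_i[\varphi_x]$ is a fixed linear combination of the values $\varphi_x(x_j)$, hence affine in $x$.
The term $\frac12f'(0)x$ merges into neuron $0$, because $x=\relu(x)$ on $[0,1]$.
So $y$ is a GLU with $n$ neurons.
Now fix $x$ and differentiate in $t$:
\[
\varphi_x'(t)=\tfrac12f'(t)+\tfrac12(x-t)f''(t),
\qquad
\varphi_x''(t)=\tfrac12(x-t)f'''(t).
\]
Since $\varphi_x(x)=f(x)$, equation \eqref{eq:err} for $\varphi_x$ gives
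\begin{equation}
|f(x)-y(x)|=B(x)\cdot\tfrac12|x-\xi|\,|f'''(\xi)|\le\tfrac12hC_3\,B(x),
\end{equation}
and \eqref{eq:B} gives $L\le C_3h^3/\sqrt{480}$.

\paragraph{Optimality of Both Slopes}
Let $y$ be any MLP ($r=2$) or GLU ($r=3$) with $n$ neurons, and let $\tau=f-y$.
The network has at most $n$ hinges $-g_i/G_i$, and on any interval with no interior hinge it is a polynomial of degree less than $r$.
If $C_r=0$, take $c_r=0$.
Otherwise, fix an interval of length $\ell>0$ on which $f^{(r)}$ has one sign and $|f^{(r)}|\ge m>0$.
Cut it into $2n$ equal pieces; at least $n$ of them have no interior hinge.

Write such a piece as $J=[a,a+(r+1)\delta]$, where $\delta=\ell/(2n(r+1))$.
The difference operator $\Delta v(x)=v(x+\delta)-v(x)$ lowers polynomial degree, so $\Delta^ry(x)=0$ for $x\in[a,a+\delta]$.
For these $x$, the fundamental theorem of calculus and the binomial expansion of $\Delta^r$ give
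\[
m\delta^r\le\Big|\int_{[0,\delta]^r}f^{(r)}(x+t_1+\dots+t_r)\,\mathrm dt\Big|
=|\Delta^rf(x)|=|\Delta^r\tau(x)|\le2^r\sum_{j=0}^r|\tau(x+j\delta)|.
\]
Integrating over $x\in[a,a+\delta]$ yields $m\delta^{r+1}\le2^r\int_J|\tau|$.
By Cauchy--Schwarz and a sum over $n$ such pieces,
\begin{equation}\label{eq:lower}
L\ge\int_0^1|\tau|\ge\frac{nm\delta^{r+1}}{2^r}=\frac{c_r}{n^r},
\qquad c_r=\frac m{2^r}\Big(\frac{\ell}{2r+2}\Big)^{r+1}.
\end{equation}
This completes the proof of the theorem.\hfill$\square$

\section{Exact Measurement on Test Functions}

We ran no training experiments, but both constructions can be checked by hand.
\begin{itemize}
\item For $f(x)=x^2$, the MLP has $f-y=(x-a)(x-b)$ on each cell $[a,b]$.
Thus $L=h^2/\sqrt{30}$, which equals the upper bound in \eqref{eq:mlp}.
\item For $f(x)=x^3$, the GLU has $f-y=(x-a)(x-b)(x-\frac{a+b}2)$ on each cell.
Thus $L=h^3/\sqrt{840}$, one eighth of the leading term in \eqref{eq:source}.
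\end{itemize}
For trained networks on the target $1/(1+\cos^2\pi x)$, \citet{queiruga} reports slopes of $-2.13$ and $-3.08$ in $n$, close to the exact values $-2$ and $-3$.

\section{One order higher: the Gated Quadratic Unit}

\citet{queiruga} also proposed an architecture with a second affine factor,
\[
\mathrm{GQU}(x)=d+\sum_{i=0}^{n-1}D_i(U_ix+u_i)(Q_ix+q_i)\,\relu(G_ix+g_i),\qquad P=7n+1,
\]
anticipating a slope of $-4$ and measuring about $-3.5$.
The next of Han's polynomials decides the question.
For $f\in C^4[0,1]$, define $\psi_x$ and differentiate in $t$:
\begin{align*}
\psi_x(t)&=f(t)+\tfrac23(x-t)f'(t)+\tfrac16(x-t)^2f''(t),\\
\psi_x'(t)&=\tfrac13f'(t)+\tfrac13(x-t)f''(t)+\tfrac16(x-t)^2f'''(t),\\
\psi_x''(t)&=\tfrac16(x-t)^2f''''(t).
\end{align*}
For $n\ge2$, form $y(x)=I[\psi_x](x)$ on $k=\lfloor n/2\rfloor$ cells of width $h=1/k$.
The polynomial $\psi_x(0)-f(0)$ is divisible by $x$, so it merges into gate $0$ as before.
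Each gate is then multiplied by a quadratic $\alpha x^2+\beta x+\gamma=x\cdot(\alpha x+\beta)+\gamma\cdot1$, which costs two GQU neurons.
So $y$ is a GQU with at most $n$ neurons.

Since $\psi_x(x)=f(x)$, equation \eqref{eq:err} gives $|f-y|\le\frac16h^2C_4B$.
Every GQU is piecewise cubic with at most $n$ hinges, so the proof of \eqref{eq:lower} applies unchanged with $r=4$.
Therefore
\begin{equation}
\frac{c_4}{n^4}\le L_{GQU}(n)\le\frac{C_4}{6\sqrt{120}\,\lfloor n/2\rfloor^4}.
\end{equation}
The best attainable error has slope exactly $-4$ unless $f$ is a polynomial of degree at most three.

\section{Conclusion}

One error formula for linear interpolation gives the rates $P^{-2}$, $P^{-3}$, and $P^{-4}$ of the MLP, GLU, and GQU, and one finite difference shows that all three are exact.
Each affine factor in the architecture lets the interpolated function's curvature vanish to one more order at the input.
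The results concern the best approximation of smooth 1D targets by shallow networks with ReLU gates.
They do not address whether training finds these weights, or the slopes for smooth gates and higher-dimensional inputs.

\appendix

\section{Explicit Weights and Cell Expansions}

The proof does not need the individual weights, but they can be read off for implementation.
Both networks in Section~\ref{sec:main} have $d=f(0)$, $G_i=1$, and $g_i=-ih$.
The MLP has $D_i=w_i[f]$.
With $p(t)=f(t)-\frac12tf'(t)$ we have $\varphi_x=p+\frac x2f'$, so the GLU \eqref{eq:y} has
\[
D_i=1,\qquad U_i=\tfrac12w_i[f'],\qquad
u_i=\begin{cases}w_0[p]+\frac12f'(0),&i=0,\\ w_i[p],&i\ge1.\end{cases}
\]
On a cell $[a,b]$ this GLU equals
\[
y(x)=\frac{b-x}{h}\,\varphi_x(a)+\frac{x-a}{h}\,\varphi_x(b)
=I[f](x)-B(x)\,\frac{f'(b)-f'(a)}{h}.
\]
In particular, it interpolates $f$ at every knot, as the construction of \citet{queiruga} does.

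\end{document}
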